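# A Second Modality Makes Every Circuit Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory explains the advantage of multimodal training through a connection between modalities that is assumed to be learnable, and the known computational separations are built by hand. We prove that the computational advantage is a general phenomenon. Suppose an unknown Boolean circuit computes the label from one modality, and each gate is an unknown affine function of the conditional mean of a second modality. The second modality may mix all gates together, carry unrelated signals, and be almost entirely noise. Then the circuit is learnable in polynomial time, at any depth and under any input distribution, from unlabeled pairs and the labels needed to fit one halfspace. The algorithm is repeated least squares with an abstention rule. We also find a boundary: if polynomial gates are replaced by polynomial threshold gates, the same supervision requires superpolynomial statistical query complexity. Finally, at high precision, one generic real number per example suffices.

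## 1 Introduction

The idea that hidden things can be studied through their outward signs is very old. A fragment of Anaxagoras reads:

> *"Appearances are a glimpse of the unseen."*

Multimodal learning relies on this idea. A caption does not explain how to recognize an image, yet it depends faintly on the concepts used along the way. Models trained on many such pairs do well on tasks that involve images alone.

Lu [1] explained this by two properties. *Connection* means that one modality can be learned from the other, and *heterogeneity* means that the task is harder with one modality. That theory is statistical, and it takes the optimization that finds the connection as solved. A sequel [2] gave a computational separation by encoding the target's parameters in the map between modalities. It ended by asking for a natural algorithm and a general sufficient condition. Karchmer [3] then argued that superpolynomial advantages may be rare in practice.

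We give such a condition and such an algorithm:

> If each step of a computation leaves a linear trace in the average of a second modality, then repeatedly regressing that modality on its own previous prediction reconstructs the whole computation.

The learner is not told the wiring, the gates, or where the traces are. No single example needs to reveal the value of any gate. Without the second modality, the same problem includes learning pseudorandom functions.

The main obstacle is that errors compound. Noise prevents us from learning a layer exactly, and an error that merely doubles at each layer is fatal at polynomial depth. Theorem 3 removes this obstacle for every circuit of bounded fan-in. Theorem 6 shows that statistical query algorithms cannot remove it for threshold gates, although those gates are easy to learn when all their values are observed.

Section 2 gives the setting and an example. Section 3 presents the algorithm, its guarantee and the lower bounds. Section 4 derives the separations from unimodal learning, and Section 5 discusses limitations. The longer proofs are in the appendices.

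### 1.1 Related Works

**Theoretical Multimodal Learning**: statistical advantages were proved in [5, 1]. Computational advantages were proved for specially constructed tasks in [2, 3]. The model is also known as learning with privileged information [25]. Lee, Lei, Saunshi and Zhuo [6] showed that, under approximate conditional independence, a label is nearly linear in $\mathbb E[y\mid x]$. Our condition resembles their conclusion, applied to every gate. We use it to *compute* the regression when it is as complex as an arbitrary circuit.

**Learning with Intermediate Supervision**: Rivest and Sloan [7] learned circuits one gate at a time from a teacher who labels each gate, using hypotheses that may abstain. Results on chain of thought [8, 9, 10] also supply intermediate values explicitly.

The closest work is by Daniely [4], who learns label hierarchies of polynomial depth with residual networks. Each label there is a polynomial threshold function of labels at lower levels, and each example shows all labels without noise. He raises the case of one positive label per example as future work. Our observations are noisy, and a coordinate need not belong to any level. Our gates are more restricted than his, and Theorem 6 shows why. Ge, Kuditipudi, Li and Wang [11] handle unknown noisy mixing for one hidden ReLU layer with symmetric inputs. To our knowledge, no earlier polynomial-time result allows unknown mixing, heavy noise and arbitrary depth together.

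**Techniques**: layerwise polynomial regression is studied in [12]. Restoring bits between layers goes back to von Neumann [13]. Abstaining on poorly covered points appears in [14], and the $\sqrt N$ amplification of uniform error by $N$-dimensional least squares is analyzed in [15]. Our main proof combines these three ideas to correct bits whose locations the learner never finds. The lower bound uses the Fourier method of [17] and moment matching in the spirit of [18]. Theorem 9 uses lattice reduction [19] as in [20, 21].

## 2 Setting

An observation is a triple $(x,y,z)\sim\mu$, with modalities $x\in\mathcal X\subseteq\{0,1\}^q$ and $y\in\mathbb R^k$, and label $z\in\{0,1\}$. The distribution of $x$ is arbitrary. The learner receives $m$ pairs $(x,y)$ and, independently, $n$ pairs $(x,z)$. It outputs a connection $\hat g$ and a predictor $\hat f$, which are tested on $x$ alone:
$$
\operatorname{err}(\hat g,\hat f)=\mathbb P\big[\hat f(x,\hat g(x))\ne z\big].
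$$

**Definition 1 (Circuit).** Let $t,W$ be positive integers. A *$(t,W)$-circuit* of size $s$ and depth $\Delta$ consists of gates $h_1,\dots,h_s:\mathcal X\to\{0,1\}$, each with a level in $\{1,\dots,\Delta\}$. On $\mathcal X$, each $h_j$ equals a polynomial $P_j$ in $x$ and the gates of lower level. The degree of $P_j$ is at most $t$, and its coefficients have total absolute value at most $W$. The label $z$ is the value of one of the gates.

Every Boolean circuit of fan-in $t$ is a $(t,3^t)$-circuit, so $t=2$ covers all polynomial-time computation. The definition also admits some gates of large fan-in, such as a lookup $\sum_i a_ib_i$ with a one-hot address $a$. We write $h=(h_1,\dots,h_s)$.

**Definition 2 (Visibility).** Let $B\ge1$. The circuit is *$(B,\eta)$-visible* in $y$ if each gate has an affine *probe* $\psi_j(y)=\langle w_j,y\rangle+c_j$ such that $|\psi_j(y)|\le B$ almost surely and
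$$
\mathbb E\big(\mathbb E[\psi_j(y)\mid x]-h_j(x)\big)^2\le\eta^2 .
$$

The probes are unknown. The noise may depend on $x$ and be correlated across coordinates in any way. Directions of $y$ that the probes do not use may carry arbitrary functions of $x$. The next assumption is needed only to count bit operations.

**Assumption 1.** The coordinates of $y$ are rationals with numerator and denominator at most $2^b$ in absolute value, and $\|w_j\|_1\le2^b$ for all $j$.

The learner knows upper bounds on $t,W,\Delta$ and $b$.

### 2.1 A Motivating Example

Consider a caption of one word from the vocabulary $[s]\times\{0,1\}$. The speaker picks a uniform gate $J$ and says $(J,h_J(x))$, with the bit flipped with probability $(1-\gamma)/2$. Encode the word as a one-hot vector $y$. The probes
$$
\psi_j(y)=\tfrac12+\tfrac{s}{2\gamma}\,(y_{j,1}-y_{j,0})
$$
show that the circuit is $(s/\gamma,0)$-visible.

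Now pass the word through an unknown random channel whose matrix has a left inverse with polynomially bounded entries. Composing the probes with that inverse preserves visibility. Every word frequency may now depend on every gate, so no coordinate of $y$ can be singled out and learned first.

Suppose nevertheless that we have a prediction $g(x)$ of $y$ whose probes are within $\rho$ of the gates on the first few levels. The cubic
$$
\omega(u)=3u^2-2u^3
$$
maps a number within $\rho\le1/2$ of a bit to a number within $4\rho^2$ of that bit. Hence each gate on the next level is within $O(\rho^2)$ of a low-degree polynomial in $(x,g(x))$.

Least squares commutes with probes, so one regression of $y$ fits all these unknown polynomials at once. If we abstain on a small, recognizable set of inputs, the regression enlarges pointwise errors by only a polynomial factor $L$. The error then evolves as
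$$
\rho\ \longmapsto\ O(L\rho^2)+\text{sampling error}.
$$
For $\rho$ well below $1/L$, it does not grow with depth.

## 3 The Case of Noisy Modalities

Fix $\epsilon,\delta\in(0,1)$ and put
$$
N=\binom{q+k+3t}{3t},\qquad L=\Big\lceil2\sqrt{N\Delta/\epsilon}\Big\rceil,\qquad \rho=\frac1{16tWL}.
$$
Start with $G_0=\{0,1\}^q$ and $g_0=0\in\mathbb R^k$. In round $\ell=1,\dots,\Delta$, take $m_0=\lfloor m/\Delta\rfloor$ fresh pairs $(x_i,y_i)$ and proceed as follows.

1. **Features.** Let $\Phi(x)\in\mathbb R^N$ list the monomials of degree at most $3t$ in $(x,g_{\ell-1}(x))$ if $x\in G_{\ell-1}$. Otherwise let $\Phi(x)=0$. Put $\Sigma=\frac1{m_0}\sum_i\Phi(x_i)\Phi(x_i)^\top$, with pseudoinverse $\Sigma^+$.

2. **Abstention.** Let
$$
G_\ell=\{x\in G_{\ell-1}:\ \Phi(x)\in\operatorname{range}\Sigma,\ \ \Phi(x)^\top\Sigma^+\Phi(x)\le L^2\}.
$$

3. **Least squares.** For $x\in G_\ell$, compute
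$$
\bar g_\ell(x)=\frac1{m_0}\sum_i\kappa_i(x)\,y_i,\qquad \kappa_i(x)=\Phi(x_i)^\top\Sigma^+\Phi(x).
$$
Round each coordinate to the nearest multiple of $2^{-b}\rho/8$ to obtain $g_\ell(x)$. Outside $G_\ell$, let $g_\ell(x)=0$.

The connection is $\hat g=g_\Delta$, and we write $G=G_\Delta$. To obtain $\hat f$, use linear programming to find a halfspace in $\hat g(x)$ that is consistent with the labeled examples lying in $G$. Outside $G$, predict $0$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose a $(t,W)$-circuit of size $s$ and depth $\Delta$ is $(B,\eta)$-visible in $y$, Assumption 1 holds, and*
$$
\eta\le\frac{\epsilon}{2^{11}\,tWN\Delta},\qquad
m\ge C\,\frac{t^2W^2B^2N^3\Delta^3}{\epsilon^2}\log\frac{2sN\Delta}{\delta},\qquad
n\ge C\,\frac{k\log(2/\epsilon)+\log(2/\delta)}{\epsilon}.
$$
*Then with probability at least $1-\delta$:*

1. *$\mathbb P[x\notin G]\le\epsilon$, and $|\psi_j(\hat g(x))-h_j(x)|\le\rho$ for every gate $j$ and every $x\in G\cap\mathcal X$;*
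2. *$\operatorname{err}(\hat g,\hat f)\le2\epsilon$.*

*Training and prediction take $\operatorname{poly}(m,n,N,b)$ bit operations.*

**Remark 4.** For fixed $t$, every bound is polynomial, and the exponent does not depend on the depth. Part 1 uses no labels. It says that the learned representation exposes every gate to a linear probe, so one $\hat g$ serves all tasks computed inside the circuit. The noise level $B$ affects only the number of unlabeled pairs.

Almost every linear sensor of sufficient dimension satisfies the hypothesis.

**Corollary 5.** *Fix a circuit, a matrix $\bar A\in\mathbb R^{k\times s}$, and a matrix $U$ with $k$ rows and rank at most $k-s$. Obtain $A$ by adding independent $\mathcal N(0,\sigma^2)$ variables to the entries of $\bar A$. With probability at least $1-\delta$ over $A$, the circuit is $(\max\{1,Rs/(\sigma\delta)\},0)$-visible in every modality satisfying $\|y\|\le R$ and*
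$$
\mathbb E[y\mid x]=Ah(x)+U\nu(x),
$$
*where $\nu$ is an arbitrary function.*

*Proof.* Choose a unit vector $e_j$ orthogonal to the columns of $U$ and to all columns of $A$ except $A_j$. It can be chosen independently of $A_j$. Then $\langle e_j,A_j\rangle$ has density at most $1/(\sigma\sqrt{2\pi})$, so $|\langle e_j,A_j\rangle|\ge\sigma\delta/s$ except with probability $\delta/s$. Take $\psi_j(y)=\langle e_j,y\rangle/\langle e_j,A_j\rangle$ and apply a union bound. ∎

### 3.1 Necessity of the Assumptions

A *statistical query* [16] with tolerance $\theta$ returns $\mathbb E\,\phi(x,y,z)$ up to error $\theta$, for a chosen $\phi$ with values in $[-1,1]$. For fixed $t$, when $y$ and the probe coefficients are polynomially bounded, the connection of Theorem 3 can be learned from polynomially many such queries of inverse polynomial tolerance (Appendix B).

In this model the exponent $O(t)$ is necessary. A single parity of $t$ inputs with $y=z$ already has complexity $q^{\Omega(t)}$ [17].

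A more delicate question is whether the polynomials $P_j$ can be replaced by their signs. Each such gate is a large-margin halfspace over monomials, so it is easy to learn from the true values of its inputs. The answer is nevertheless no.

**Theorem 6.** *There is $c>0$ such that, for all large $q$, there is a family of circuits on $q$ inputs with the following properties.*

1. *Each has at most $q$ gates and depth $O(\log q)$. Each gate is $\mathbf 1[P>0]$, where $P$ has degree at most $3$ and integer coefficients of total absolute value at most $q$.*
2. *Let $x$ be uniform, let $y=(J,h_J(x))$ for a uniform gate $J$, and let $T=q^{c\log q/\log\log q}$. For every learner making at most $T$ statistical queries of tolerance $1/T$, some member of the family and some valid answers force error at least $1/2-1/T$, with probability $1-o(1)$.*

The circuits here are $(s,0)$-visible, and the probes are even known. The proof hides each rare event behind a mask made from still rarer events. It then combines the hidden events into a more frequent one and repeats.

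The two theorems also address Daniely's question [4]. Take the labels to be the $2s$ statements "$h_j=a$", and show one uniformly chosen true statement per example. Hierarchies of bounded fan-in remain learnable in polynomial time. Hierarchies of cubic thresholds become hard for statistical queries. (To match his definition, add the input bits as labels. The learner can simulate those words itself, so the lower bound is unchanged.)

Finally, the bias $\eta$ must be polynomially small.

**Proposition 7.** *If one-way functions exist, no polynomial-time algorithm learns all circuits of fan-in $3$ and size $s$ that are $(1,s^{-1/3})$-visible.*

*Proof.* Let $F$ be a pseudorandom function [22, 23] computed by $s_0$ gates of fan-in two. Let $K$ be the least power of two with $K\ge(s_0+3)^2$. Take $x=(i,x')$ uniform, with $i\in[K]$ written in binary, and let $z=F(x')$.

Compute the selectors $\mathbf 1[i=a]$ using at most $2K$ gates. For each $a$, add a copy of the circuit for $F$ with every gate multiplied by $\mathbf 1[i=a]$. Then add the successive ORs of the copies' outputs, which equal $z\,\mathbf 1[i\le a]$. The size is $s\le K(s_0+3)\le K^{3/2}$.

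Let $y$ list all gates outside the copies. Give each gate inside a copy the zero probe, whose bias is at most $K^{-1/2}\le s^{-1/3}$. Since $y$ is efficiently computable from $(x,z)$, a learner would predict $F$ from labeled examples alone. ∎

## 4 The Role of Heterogeneity

Theorem 3 supplies the connection for every circuit. Any class of circuits that is hard to learn therefore supplies the heterogeneity, and no special task has to be designed.

**Corollary 8.** *Assume one-way functions exist. There is a family of problems with uniform $x\in\{0,1\}^q$ and a second modality of $O(\log q)$ bits such that:*

1. *no polynomial-time learner has a non-negligible advantage from pairs $(x,z)$;*
2. *no function of $y$ predicts $z$ with accuracy more than $1/(2q)$ above that of the best constant;*
3. *the algorithm of Section 3 reaches any inverse polynomial error in polynomial time.*

*Proof.* Take a pseudorandom function [22, 23] and the one-word caption of Section 2.1 with $\gamma=1/q$. Pseudorandomness gives part 1. For every $x$, the law of $y$ is within total variation $\gamma/2$ of uniform, which gives part 2. Part 3 is Theorem 3. ∎

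For statistical queries, part 1 holds unconditionally and with exponential hardness if the label is an unknown parity computed by a chain of XOR gates [16].

The sine example of [1] uses a single noiseless real number as its second modality. At high precision, one generic number is enough for every circuit.

**Theorem 9.** *Fix $t$, a $(t,W)$-circuit of size $s$, a vector $\bar a\in[-1,1]^s$ and $\sigma\in(0,1]$. Draw $a$ once, uniformly from $\bar a+[-\sigma,\sigma]^s$. Suppose the second modality is an $O(P)$-bit number with*
$$
|y-\langle a,h(x)\rangle|\le2^{-P},\qquad P=\Big\lceil C\Big(s^2\log(2s)+\log\frac1{\sigma\delta}\Big)\Big\rceil ,
$$
*where $C$ is a sufficiently large absolute constant. Then, under any distribution of $x$, a learner that knows neither $a$ nor the circuit reaches error $2\epsilon$ with probability at least $1-3\delta$, in time $\operatorname{poly}(q,s,W,1/\epsilon,1/\delta,\log(1/\sigma))$.*

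### 4.1 Comparison with Earlier Separations

In [2], the learner decodes the target from a connection designed to store it. In Theorem 3, one algorithm handles all circuits and all modalities in which they are visible. By Corollary 5, these include a slight random perturbation of any bounded linear sensor of sufficient dimension.

Karchmer [3] proves that, in his model, a superpolynomial separation yields a key agreement protocol. Corollary 8 needs only one-way functions. The results are consistent because his connection is drawn independently of the labeling rule. In our setting, the second modality and the label depend on the same hidden computation.

## 5 Limitations and Future Directions

**Nonlinear traces**: visibility is linear in the conditional mean. Some such restriction is needed, since $y=x$ determines every gate and gives no help. We do not know how far linearity can be relaxed.

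**Low dimension with noise**: exact visibility requires $k+1$ to be at least the dimension of the span of the gates. Theorem 9 has $k=1$ but needs exponentially small noise. We leave open whether one generic number with inverse polynomial noise suffices in polynomial time.

**Practical training**: the polynomials are large, with $N$ of order $(q+k)^6$ for fan-in two. We have not shown that ordinary gradient descent can do without the abstention step.

**Other gates and learners**: the error correction uses discrete gate values. The lower bound for thresholds applies only to statistical queries.

## 6 Conclusion

A second modality that reflects the steps of a computation on average makes that computation efficiently learnable, at any depth and under any input distribution. This gives a general sufficient condition for the computational benefit of multimodal learning. It also gives a polynomial-time form of Lu's two-stage method: learn the connection from unlabeled pairs, then fit a simple predictor from labels.

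## A Proof of Theorem 3

We use two standard facts about a class of VC dimension $d$ [24, Theorem 6.8 and Chapter 28]. Each holds with probability at least $1-\delta$.

- With $O((d+\log(1/\delta))/\epsilon^2)$ samples, all empirical frequencies are within $\epsilon$ of their probabilities.
- In the realizable case, with $O((d\log(2/\epsilon)+\log(1/\delta))/\epsilon)$ samples, every consistent hypothesis has error at most $\epsilon$.

Fix a round $\ell$ and condition on the earlier rounds, so that $\Phi$ is fixed. Define
$$
\beta_j(x)=\mathbb E[\psi_j(y)\mid x]-h_j(x),\qquad
\xi_{ij}=\psi_j(y_i)-\mathbb E[\psi_j(y_i)\mid x_i],\qquad
\alpha=\frac{\rho}{4L}.
$$
Since $L^2\le9N\Delta/\epsilon$, we have $\alpha\ge\epsilon/(576\,tWN\Delta)$, and so $\eta\le\alpha/2$. Let $\Pi$ be the orthogonal projection onto the column space of the $m_0\times N$ matrix with rows $\Phi(x_i)^\top$.

**Step 1: three likely events.** For large $C$, each of the following fails with probability at most $\delta/(6\Delta)$.

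*(a) $\mathbb P[x\in G_{\ell-1}\setminus G_\ell]\le\epsilon/\Delta$.*

The discarded set is the union of
$$
\{x:\Phi(x)^\top(I-\Sigma\Sigma^+)\Phi(x)>0\}\quad\text{and}\quad\{x:\Phi(x)^\top\Sigma^+\Phi(x)>L^2\}.
$$
The first set contains no sample point. The second has empirical frequency at most $\operatorname{tr}(\Sigma^+\Sigma)/L^2\le\epsilon/(4\Delta)$. Both are halfspaces in the features $\Phi\Phi^\top$, a class of VC dimension at most $N^2+1$. Uniform convergence at accuracy $\epsilon/(4\Delta)$ gives (a).

*(b) $\frac1{m_0}\sum_i\beta_j(x_i)^2\le\alpha^2$ for every $j$.*

The variables $X_i=\beta_j(x_i)^2/(4B^2)$ lie in $[0,1]$ and have mean at most $\alpha^2/(16B^2)$. We have $\mathbb Ee^{X_i}\le e^{(e-1)\mathbb EX_i}$. Markov's inequality for $\exp(\sum_iX_i)$ and a union bound over $j$ give failure probability at most $s\exp(-m_0\alpha^2/(8B^2))$.

*(c) $\|\Pi\xi_j\|\le\alpha\sqrt{m_0}$ for every $j$, where $\xi_j=(\xi_{ij})_i$.*

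Condition on the $x_i$ and fix an orthonormal basis of the range of $\Pi$. It has at most $N$ vectors. For fixed $j$, the $\xi_{ij}$ are independent and centered, and each lies in an interval of length $2B$. By Hoeffding's inequality, the inner product of $\xi_j$ with a basis vector exceeds $\alpha\sqrt{m_0/N}$ in absolute value with probability at most $2\exp(-m_0\alpha^2/(2NB^2))$. A union bound over at most $sN$ pairs gives (c).

With probability at least $1-\delta/2$, these events hold in every round. We assume so from now on. Summing (a) gives $\mathbb P[x\notin G]\le\epsilon$.

**Step 2: the invariant.** We prove by induction that
$$
|\psi_j(g_\ell(x))-h_j(x)|\le\rho\quad\text{for all }x\in G_\ell\cap\mathcal X\text{ and all gates }j\text{ of level at most }\ell. \tag{1}
$$
The case $\ell=0$ is empty. Assume (1) for $\ell-1$, and let $j$ have level at most $\ell$. Define
$$
Q_j(x)=P_j\Big(x,\ \big(\omega(\psi_{j'}(g_{\ell-1}(x)))\big)_{j'}\Big),
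$$
where $j'$ ranges over the gates of level lower than that of $j$. This is a polynomial of degree at most $3t$ in $(x,g_{\ell-1}(x))$. Hence there is a vector $v_j$ with $Q_j=\langle v_j,\Phi\rangle$ on $G_{\ell-1}$.

For $|u|\le\rho\le1/2$, we have $0\le\omega(u)\le4\rho^2\le1$ and $\omega(1-u)=1-\omega(u)$. On $G_{\ell-1}\cap\mathcal X$, each argument of $P_j$ therefore lies in $[0,1]$ and is within $4\rho^2$ of its true value. On the unit cube, a monomial of degree at most $t$ is $t$-Lipschitz in the maximum norm. Thus
$$
|Q_j-h_j|\le4tW\rho^2=\alpha\quad\text{on }G_{\ell-1}\cap\mathcal X. \tag{2}
$$

Now fix $x\in G_\ell\cap\mathcal X$ and write $\kappa_i=\kappa_i(x)$. The vector $\kappa$ lies in the range of $\Pi$, and $\kappa_i=0$ whenever $x_i\notin G_{\ell-1}$. The definition of $G_\ell$ gives
$$
\frac1{m_0}\sum_i\kappa_i\Phi(x_i)=\Sigma\Sigma^+\Phi(x)=\Phi(x),\qquad
\frac1{m_0}\sum_i\kappa_i^2=\Phi(x)^\top\Sigma^+\Phi(x)\le L^2.
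$$
The constant coordinate of the first identity gives $\frac1{m_0}\sum_i\kappa_i=1$. Its inner product with $v_j$ gives $\frac1{m_0}\sum_i\kappa_iQ_j(x_i)=Q_j(x)$. Since $\psi_j$ is affine,
$$
\psi_j(\bar g_\ell(x))-Q_j(x)=\frac1{m_0}\sum_i\kappa_i\Big[(h_j-Q_j)(x_i)+\beta_j(x_i)+\xi_{ij}\Big].
$$
By Cauchy–Schwarz, each of the three contributions is at most $L\alpha=\rho/4$ in absolute value. The first bound uses (2), and the second uses (b). The third uses (c) and $\langle\kappa,\xi_j\rangle=\langle\kappa,\Pi\xi_j\rangle$.

By (2) and $L\ge2$, replacing $Q_j(x)$ by $h_j(x)$ costs at most $\rho/8$. Rounding costs at most $\rho/8$ by Assumption 1. The total is at most $\rho$, which proves (1) and part 1.

**Step 3: the predictor.** On $G\cap\mathcal X$, the label equals $\mathbf 1[\psi_j(\hat g(x))>1/2]$ for the output gate $j$, with margin at least $1/2-\rho>0$. The linear program is therefore feasible.

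The classifiers that apply a halfspace to $\hat g(x)$ on $G$, and return $0$ elsewhere, have VC dimension at most $k+1$. They include $z\,\mathbf 1[x\in G]$, and $\hat f$ agrees with this function on the labeled sample. With probability at least $1-\delta/2$, the two differ on mass at most $\epsilon$. Adding $\mathbb P[x\notin G]$ proves part 2.

**Step 4: running time.** Since $\frac1{m_0}\sum_i|\kappa_i|\le L$, every coordinate of $\bar g_\ell$ has magnitude at most $L2^b$. After rounding, it has $O(b+\log(1/\rho))$ bits, whatever the value of $\ell$. Each round is therefore exact linear algebra on rational matrices of polynomial size and bit length. ∎

## B Learning the Connection from Statistical Queries

Let $t$ be fixed, let $y\in[-1,1]^k$, and suppose $\|w_j\|_1+|c_j|\le B$. Append a constant coordinate to $y$, counting it in $k$, so that $\psi_j(y)=\langle w_j,y\rangle$.

In each round, now let $\Sigma=\mathbb E\,\Phi\Phi^\top$ and $\Gamma=\mathbb E\,\Phi y^\top$. Use queries to obtain a symmetric $\hat\Sigma$ and a matrix $\hat\Gamma$, each within operator norm $\lambda\le1$ of the truth. Put $M=(\hat\Sigma+2\lambda I)^{-1}$, so that
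$$
\Sigma+\lambda I\preceq M^{-1}\preceq\Sigma+3\lambda I.
$$
Keep $x\in G_{\ell-1}$ if $\Phi(x)^\top M\Phi(x)\le L^2$. Set $\bar g_\ell(x)=\hat\Gamma^\top M\Phi(x)$ and round as before.

The discarded mass is at most $\operatorname{tr}(M\Sigma)/L^2\le\epsilon/(4\Delta)$. For any scalar random variable $F$, we have $\|M^{1/2}\mathbb E[\Phi F]\|^2\le\mathbb E[F^2\mathbf 1_{G_{\ell-1}}]$. Hence the coordinates of $\bar g_\ell$ are at most $L(1+\sqrt\lambda)\le2L$ in magnitude, and the next round's queries have polynomially bounded range.

Moreover, $\Gamma w_j-\Sigma v_j=\mathbb E[\Phi\,(h_j-Q_j+\beta_j)]$. By (2), every retained $x$ satisfies
$$
|\psi_j(\bar g_\ell(x))-Q_j(x)|=\big|\Phi(x)^\top M(\hat\Gamma w_j-M^{-1}v_j)\big|\le L\big(\alpha+\eta+\sqrt\lambda\,(B+3\|v_j\|)\big).
$$
Since $\|v_j\|_1\le W(5B^3)^t$, an inverse polynomial $\lambda$ makes this at most $3L\alpha$. The induction (1) then proceeds as before. ∎

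## C Proof of Theorem 6

Logarithms are to base two, and $q$ is sufficiently large. Put
$$
\Lambda=\lceil\log^2q\rceil,\qquad d=\Big\lfloor\frac{\log q}{8\log(2\Lambda)}\Big\rfloor,\qquad r=1+\lceil d\log(2\Lambda)\rceil .
$$
Then $d=\Theta(\log q/\log\log q)$, $r=\Theta(\log q)$, and $2(2\Lambda)^d\le2^r\le4q^{1/8}$.

Write $\chi_I(u)=(-1)^{\sum_{i\in I}u_i}$. Call a function *immune* if its Fourier coefficients vanish on all sets $I$ with $1\le|I|\le d$. We build a circuit in which every gate is either immune or equal to $1$ with probability only $2^{-\Lambda}$.

Let $\lambda_\ell=\Lambda-\ell(r-1)$, and let $D$ be the first index with $\lambda_D<2r$. Then $1\le D=O(\log q)$ and $\lambda_D\ge r+1>d$. Take disjoint blocks of variables $u_0,\dots,u_D$, where $u_\ell$ has $\lambda_\ell$ bits.

**Step 1: immune rare events.** For $\ell<D$, build an $r\times\lambda_\ell$ matrix over $\mathbb F_2$ as follows. Start with the $r$ unit columns. Then repeatedly add a column that is not a sum of at most $d-1$ earlier columns. This is possible because there are at most $(\Lambda+1)^{d-1}<2^r$ such sums.

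The row space is a code of dimension $r$ whose dual has no nonzero word of weight at most $d$. The indicator of each coset has its Fourier support in the dual, so it is immune.

There are $2^{\lambda_\ell-r}\ge2^r$ cosets. Choose $2^r$ of them, with indicators $A_{\ell,1},\dots,A_{\ell,2^r}$, viewed as functions of $u_\ell$. They have disjoint supports, and
$$
\mathbb EA_{\ell,i}=2^{r-\lambda_\ell}=2^{1-\lambda_{\ell+1}}. \tag{3}
$$
Let $S_\ell$ be the union of the chosen cosets. Let $S_D$ be the set of strings of odd weight in $\{0,1\}^{\lambda_D}$. Each of these sets has at most $4^r$ elements.

**Step 2: the gates.** Start with the gates $\mathbf 1[u_0=p]$ for $p\in S_0$. These are linear thresholds, and we call them *initial*. Their sums over cosets give the gates $A_{0,i}$.

Now let $1\le\ell\le D$. Consider the pairs $(I,\tau)$ in which $I\subseteq[\lambda_\ell]$, $1\le|I|\le d$, and $\tau\in\{0,1\}^I$ has odd weight. There are at most $(2\Lambda)^d\le2^{r-1}$ such pairs. Choose two injections $\iota_1,\iota_2$ from them into $[2^r]$, with disjoint images. For $p\in S_\ell$ and $e\in\{1,2\}$, write $v=u_\ell\oplus p$ and define the gate
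$$
h_{p,e}=\mathbf 1[v=0]+\sum_{(I,\tau)}A_{\ell-1,\iota_e(I,\tau)}\,\mathbf 1[v_I=\tau].
$$
At most one term is nonzero, because $\tau\ne0$ and the $A_{\ell-1,i}$ have disjoint supports. So $h_{p,e}$ is Boolean. It has three further properties.

*It is a cubic threshold.* Writing $|\cdot|$ for Hamming weight, $h_{p,e}=1$ exactly when
$$
1-|v|\Big(1+\sum_{(I,\tau)}A_{\ell-1,\iota_e(I,\tau)}\big(|v_I\oplus\tau|-1\big)\Big)>0.
$$
Indeed, the large bracket equals $1$ if none of its coset indicators is on. Otherwise it equals $|v_I\oplus\tau|$ for the unique active pair. The coefficients are integers of total absolute value at most $1+2\Lambda(1+2^r(2d+1))\le q$.

*It is immune.* Coefficients on sets of size at most $d$ that meet $u_{\ell-1}$ vanish, since the $A_{\ell-1,i}$ are immune. The coefficients on subsets of $u_\ell$ are those of the average over $u_{\ell-1}$. By (3), this average is
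$$
2^{-\lambda_\ell}\sum_{I\subseteq[\lambda_\ell]}\chi_I(v)+2^{1-\lambda_\ell}\sum_{1\le|I|\le d}\frac{1-\chi_I(v)}2 ,
$$
in which all terms of degrees $1,\dots,d$ cancel.

*Its mask can be removed.* The injections have disjoint images, so $h_{p,1}h_{p,2}=\mathbf 1[u_\ell=p]$.

We do not make these individual products into gates. For $\ell<D$, we sum them over each chosen coset to obtain the gate $A_{\ell,i}$. For $\ell=D$, we sum them over $S_D$ to obtain the parity of $u_D$. Each sum is a single quadratic threshold gate with coefficient sum at most $4^r\le q$, and each is immune.

Finally, take two copies of this circuit on disjoint variables, and let the output gate $z$ be the XOR of their two parities. The size is $O(D4^r)\le q$, and the depth is $O(\log q)$. The number of variables used is $q_0\le2\Lambda(D+1)\le\sqrt q$. Our family consists of all placements of these variables by an injection $\pi:[q_0]\to[q]$.

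**Step 3: a fixed query reveals almost nothing.** Let $\pi$ be uniform. For a function $F$ of $q_0$ variables, let $F_\pi$ be its placement. If $F$ is immune and $|F|,|\phi|\le1$, then Cauchy–Schwarz and Parseval give
$$
\mathbb E_\pi\operatorname{Cov}(\phi,F_\pi)^2\le\mathbb E_\pi\sum_{\substack{I\subseteq[q_0]\\|I|>d}}\hat\phi(\pi I)^2
=\sum_{i=d+1}^{q_0}\frac{\binom{q_0}{i}}{\binom qi}\sum_{|I'|=i}\hat\phi(I')^2\le q^{-d/2}. \tag{4}
$$

For bits $a,a'$, let $F^{j,a,a'}=\mathbf 1[h_j=a,\ z=a']$. If $h_j$ is the output gate, this function is $0$ or $\mathbf 1[z=a']$, and both are immune. For any other gate that is not initial, write
$$
F^{j,a,a'}=\tfrac12\mathbf 1[h_j=a]+\tfrac12(-1)^{a'+z}\,\mathbf 1[h_j=a].
$$
The first term is immune. Every Fourier set of the second term contains the whole last block of the other copy, which has more than $d$ variables. So this term is immune too.

If $h_j$ is initial, then $F^{j,a,a'}$ is within $L^1$ distance $2^{-\Lambda}\le q^{-d/4}$ of $0$ or of $\mathbf 1[z=a']$. This changes a covariance by at most $2q^{-d/4}$.

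Let $\mu_\pi$ be the law of $(x,y,z)$ under placement $\pi$. The marginal law of $(y,z)$ does not depend on $\pi$. Let $\mu_0$ combine that marginal with an independent uniform $x$. For any query $\phi$,
$$
\mathbb E_{\mu_\pi}\phi-\mathbb E_{\mu_0}\phi=\frac1s\sum_{j,a,a'}\operatorname{Cov}\big(\phi(\cdot,(j,a),a'),\,F^{j,a,a'}_\pi\big).
$$
By (4), the absolute value of this difference has expectation at most $12q^{-d/4}$ over $\pi$.

**Step 4: adaptive queries.** Fix the learner's coins, and run it with the exact answers of $\mu_0$. This fixes at most $T$ queries and a hypothesis $f$. Add the query $\mathbf 1[f(x)\ne z]$, whose value under $\mu_0$ is $1/2$.

Choose $c$ so that $T\le q^{d/16}$. By Markov's inequality and a union bound, all these values are within $1/T$ of their values under $\mu_\pi$, except with probability at most
$$
12T(T+1)q^{-d/4}\le24q^{-d/8}.
$$
Let the oracle return the $\mu_0$ value whenever that answer is valid, and the true value otherwise. Outside the exceptional event, the learner outputs $f$ and has error at least $1/2-1/T$. Averaging over the coins and then fixing $\pi$ proves the theorem. ∎

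## D Proof of Theorem 9

We use the guarantee of [19]: given a basis of an integer lattice of rank $r$, one can find in polynomial time a nonzero lattice vector at most $2^{(r-1)/2}$ times as long as a shortest one.

**Step 1: a generic event.** Put $H=3\cdot2^s(s+1)!$ and $H'=(s+1)H$. For a nonzero $\zeta\in\mathbb Z^s$, the variable $\langle a,\zeta\rangle$ has density at most $1/(2\sigma)$. Therefore
$$
|\langle a,\zeta\rangle|>3H'2^{-P}\quad\text{for all nonzero }\zeta\in\mathbb Z^s\text{ with }\|\zeta\|_\infty\le H', \tag{5}
$$
except with probability $(2H'+1)^s\cdot3H'2^{-P}/\sigma\le\delta$. Assume (5).

**Step 2: finding linear relations.** Let $v_1,\dots,v_r\in\{0,1\}^s$, with the first $r-1$ linearly independent, so that $r\le s+1$. Suppose we are given only numbers $y_i$ within $2^{-P}$ of $\langle a,v_i\rangle$.

Let $Y_i$ be an integer nearest to $2^Py_i$, so that $|Y_i-2^P\langle a,v_i\rangle|\le2$. Apply lattice reduction to
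$$
\Big\{\Big(c,\ \sum_ic_iY_i\Big):\ c\in\mathbb Z^r\Big\}.
$$

If $v_r$ is in the span of the others, Cramer's rule gives a nonzero integer relation $\sum_ic_iv_i=0$ with $\|c\|_\infty\le s!$. Its lattice vector has length at most $3\|c\|_1\le3(s+1)!$. The algorithm then returns a vector of length at most $H$.

Conversely, take any nonzero lattice vector of length at most $H$, and let $\zeta=\sum_ic_iv_i$. Then $\|\zeta\|_\infty\le H'$ and $|\langle a,\zeta\rangle|\le2^{-P}(H+2H')$. By (5), $\zeta=0$. Independence of the first $r-1$ vectors forces $c_r\ne0$.

We can therefore decide whether $v_r$ lies in the span of the others and, if it does, compute its coordinates exactly.

**Step 3: constructing a visible modality.** Let $\eta$ be the bias allowed by Theorem 3 for $k=\Delta=s$. Draw $m_1=\lceil s/(\delta\eta^2)\rceil$ pairs. Scan them using Step 2 to select examples whose gate vectors $v_1,\dots,v_r$ form a basis of $V=\operatorname{span}\{h(x_i)\}$.

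Among $m_1+1$ vectors in $\mathbb R^s$, at most $s$ lie outside the span of the others. By exchangeability, the expectation of $\mathbb P[h(x)\notin V]$ is at most $s/(m_1+1)$. Hence $\mathbb P[h(x)\notin V]\le\eta^2$, except with probability $\delta$.

For each new pair $(x,y)$, use Step 2 to compute the coordinate vector $y'$ of $h(x)$ in this basis, padded with zeros to length $s$. Set $y'=0$ if $h(x)\notin V$. The entries of $y'$ are ratios of integers of magnitude at most $s!$. The linear probes
$$
\psi_j(y')=\sum_{i\le r}(v_i)_j\,y'_i=h_j(x)\,\mathbf 1[h(x)\in V]
$$
show that the circuit is $(1,\eta)$-visible in $y'$. Assumption 1 holds with $b=O(s\log(2s))$. Theorem 3, applied to the pairs $(x,y')$, completes the proof. ∎
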